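# The cost of an omitted covariate for density and hazard estimation in censored location-scale regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model $Y=m(X)+\sigma(X)\varepsilon$, with a scalar covariate and a right censored response, the conditional density and hazard can be estimated at a point at rate $n^{-2/5}$, against $n^{-1/3}$ without the model. We determine how much of this gain remains when the model holds only conditionally on an unrecorded covariate with $K$ levels. Suppose that the class probabilities, locations and scales and the common error density have two bounded derivatives, and that the point of interest lies inside the follow-up period. Under mild positivity and integrability conditions, and uniformly over all $K$ above a constant, the minimax rate is

$$\left\{\frac{K^2}{n}\log\left(1+\frac{n^{1/12}}{K^2}\right)\right\}^{4/11}.$$

For the remaining $K\ge2$ it is $n^{-4/11}$ up to a logarithmic factor. For fixed $K$, the rate $n^{-2/5}$ is restored when the error density has Hölder smoothness greater than three. This threshold is sharp for $K$ above a constant.

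We also show that with three classes the right tail need not be identified, even if the class probabilities, locations and scales are known and half of the covariate range is free of censoring.

KEY WORDS: Conditional density; Hazard rate; Latent classes; Location-scale regression; Minimax lower bound; Right censoring.

## 1 Introduction

Consider a response $Y$, such as the logarithm of a survival time, which may be censored from the right, and a scalar covariate $X$. Van Keilegom and Veraverbeke (2002) estimated the conditional density and hazard of $Y$ in the model

$$Y=m(X)+\sigma(X)\varepsilon,\tag{1.1}$$

with $m$ and $\sigma$ twice differentiable and $\varepsilon$ independent of $X$. They drew two benefits from this model. Their estimators converge at rate $n^{-2/5}$, whereas smoothing in both variables with second order kernels gives $n^{-1/3}$. Also, as in Van Keilegom and Akritas (1999), a lightly censored region of the covariate supplies the right tail at all other covariate values.

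We ask how far these two results extend when the model is correct but one discrete covariate $U\in\{1,\dots,K\}$ has not been recorded. Thus

$$Y=m_U(X)+\sigma_U(X)\varepsilon,\tag{1.2}$$

with $\varepsilon$ independent of $(X,U)$. The targets are still the density and hazard of $Y$ given $X$.

Part of the first benefit survives. Suppose that the error density has two bounded derivatives and that the other assumptions of Section 2 hold. An omitted binary covariate then lowers the minimax exponent from $2/5$ to $4/11$, and no fixed number of classes lowers it further. For $K\ge75$ we obtain the rate up to constants, uniformly in $K$. It is faster than $n^{-1/3}$ exactly when $K=o(n^{1/24})$. The second benefit can be lost completely once there are three classes.

The new exponent arises as follows. Under (1.1), a bump of width $b$ and height $b^2$ in the error density can be seen at every covariate value. Under (1.2) each class displays a copy of the bump, and these copies can cancel although their weights are positive. We make them cancel exactly outside a covariate interval of length $b^{1/2}$. This is the shortest interval on which a location function with bounded second derivative can move by $b$ and return. The bump is undetectable when $nb^4\cdot b\cdot b^{1/2}$ is small, which gives $b^2\asymp n^{-4/11}$. The factor depending on $K$ is the price of not knowing the slopes of the classes.

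Without a structural model, conditional hazard estimation was studied by McKeague and Utikal (1990), and minimax theory for conditional densities is given by Efromovich (2007) and Bertin, Lacour and Rivoirard (2016). For (1.1) without censoring, Efromovich (2005) obtained optimal estimators of the error density. Work on semiparametric mixtures and nonparametric mixtures of regressions concentrates on recovering the components, under conditions such as normality, symmetry or restrictions on the regression curves. See Bordes, Mottelet and Vandekerkhove (2006), Huang, Li and Wang (2013), Kitamura and Laage (2018) and Werner, Holzmann and Vandekerkhove (2020). We impose no such condition, and our components need not be identifiable. We know of no earlier pointwise minimax rate for the conditional density or hazard under (1.2) with an unknown error law.

Two results in Gaussian models are closest to ours. Juditsky, Lepski and Tsybakov (2009) estimate a composite function $f\circ G$ in the supremum norm. Our exponent already occurs in one of their lower bounds, but when $f$ and $G$ both have two derivatives their class allows no improvement on the fully nonparametric rate. Collier, Comminges and Tsybakov (2017), sharpening Cai and Low (2004), show that the squared risk for the sum of a $K$-sparse vector of $N$ normal means is of order $K^2\log(1+N/K^2)$. We show that a problem of this kind is contained in (1.2), with the slopes of the classes playing the role of the support. Our estimator uses the directional frequency decomposition behind curvelets and shearlets (Candès and Donoho (2004), Guo and Labate (2007)).

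Section 2 defines the estimators and lists the assumptions. The results are stated in Section 3 and proved in Section 4. Four auxiliary propositions are proved in the Appendix.

## 2 Definitions and assumptions

We observe $n$ independent copies of $(X,Z,\Delta)$, where $Z=\min(Y,C)$, $\Delta=1\{Y\le C\}$ and $Y$ follows (1.2). The censoring time $C$ may be infinite. Write $F(y|x)$, $S(y|x)=1-F(y|x)$, $f(y|x)$ and $\lambda(y|x)=f(y|x)/S(y|x)$ for the conditional distribution, survival, density and hazard functions of $Y$. If $p_k(x)=P(U=k|X=x)$ and $f_e$ is the density of $\varepsilon$, then

$$f(y|x)=\sum_{k=1}^K\frac{p_k(x)}{\sigma_k(x)}\,f_e\left(\frac{y-m_k(x)}{\sigma_k(x)}\right).\tag{2.1}$$

We do not normalize $\varepsilon$, since the targets do not depend on a normalization. The point of interest is taken to be the centre of $Q=[-1,1]^2$.

Fix $\beta\ge2$ and $L\ge1$. The Hölder norm $\|g\|_{(\beta)}$ is the sum of the supremum norms of $g,g',\dots,g^{(j)}$, where $j=\lceil\beta\rceil-1$, and the Hölder constant of order $\beta-j$ of $g^{(j)}$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\beta$ and $L$. So does the point from which $n$ counts as large. In particular, none of these depends on $K$.

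Put $a_n=n^{-1/5}$ and

$$V(N)=K^2\log(1+N/K^2),\qquad r_n(K)=\left\{\frac{V(n^{1/(4\beta+4)})}{n}\right\}^{2\beta/(4\beta+3)}.\tag{2.2}$$

The function $V$ is increasing and satisfies $\log(1+N)\le V(N)\le N$. Let $b_n$ be the unique solution of

$$V(b^{-1/2})=nb^{2\beta+3/2}.\tag{2.3}$$

To define the estimators, split the sample into two halves and divide $[-1,1]$ into $\lceil n^{3/4}\rceil$ intervals $I$ of equal length. For a given half, let $\hat F_I$ be the Kaplan-Meier estimator from the observations with $X_i\in I$, with $\hat F_I=0$ if there are none. We estimate $\langle w,f\rangle=\iint w(x,y)f(y|x)\,dy\,dx$ by

$$T(w)=\sum_I\int_I\int w(x,y)\,d\hat F_I(y)\,dx.$$

The two halves give independent functionals $T_1$ and $T_2$. Let $\hat F(y|x)$ be $T_1$ applied to $(x',y')\mapsto(2a_n)^{-1}1\{|x'-x|\le a_n,\ y'\le y\}$.

With $\mathcal F$ denoting the Fourier transform, fix the following functions.

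- $\chi$ is smooth, has compact support in the interior of $Q$, and satisfies $0\le\chi\le1=\chi(0,0)$.
- $\phi$ is a real even Schwartz function with $\mathcal F\phi=1$ on $[-1,1]$ and $\mathcal F\phi=0$ outside $[-2,2]$. We put $\psi(y)=\phi(y)-\phi(y/2)/2$.
- $v\ge0$ is smooth, is supported in $[-1,1]$, and satisfies $\sum_{l\in\mathbb Z}v(\cdot+l)=1$.
- $\Psi$ is the real Schwartz function with $\mathcal F\Psi(\xi_1,\xi_2)=\mathcal F\psi(\xi_2)\,v(\xi_1/\xi_2)$.

Let $\mathcal S=\{2^{-j}:j\ge1,\ 2^{-j}\ge b_n\}$. For $s\in\mathcal S$ and $l\in\mathbb Z$ define

$$N_s=s^{-1/2},\qquad h_s=\left\{\frac{V(N_s)}{ns^{2\beta-1}}\right\}^{1/5},\qquad B_s=h_s^2s^{\beta-1},$$

$$\Psi_{s,l}(x,y)=\frac1{sh_s}\Psi\left(\frac x{h_s},\ \frac ys-\frac{lx}{h_s}\right).\tag{2.4}$$

By (2.3), $h_s^2\le s$. The kernel (2.4) is concentrated along the line of slope $ls/h_s$ through the origin.

If $N_s\le K^2$, let $\hat{\mathcal L}_s$ consist of all integers $|l|\le4L^3N_s$. Otherwise keep only those among them for which

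$$|T_1(\chi\Psi_{s,l})|>c_1B_s/K,$$

where $c_1$ is a sufficiently large constant. The density estimator $\hat f$ is the point of $[0,L^2]$ nearest to

$$T_2\left(\chi\cdot\Big[\frac{1\{|x|\le a_n\}}{2a_n}\,\phi(y)+\sum_{s\in\mathcal S}\sum_{l\in\hat{\mathcal L}_s}\Psi_{s,l}\Big]\right).\tag{2.5}$$

The hazard estimator is

$$\hat\lambda=\hat f\,/\max\{1-\hat F(0|0),\,1/L\}.\tag{2.6}$$

Let $\mathcal P_K$ be the class of models (1.2) that satisfy the following assumptions.

(A1) $X$ takes values in $[-1,1]$ and has a density bounded below by $1/L$.

(A2) (i) $C$ and $Y$ are independent given $X$, and $P(Z>1|X=x)\ge1/L$ for all $x$.
(ii) $f(y|x)\ge1/L$ on $Q$.

(A3) The functions $p_k,m_k,\sigma_k$ are twice continuously differentiable on $[-1,1]$, with $\|m_k\|_{(2)}\le L$, $\|\sigma_k\|_{(2)}\le L$, $\sigma_k\ge1/L$ and $\sum_k\|p_k\|_{(2)}\le L$.

(A4) $\|f_e\|_{(\beta)}\le L$ and $\int|tf_e'(t)|\,dt\le L$.

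No smoothness is required of the design density or the censoring distribution. Classes may be empty, so $\mathcal P_K\subset\mathcal P_{K+1}$. The minimax risk is

$$R_n(K)=\inf_{\hat\vartheta}\sup_{P\in\mathcal P_K}E_P|\hat\vartheta-\vartheta(P)|,$$

where $\vartheta$ is either $f(0|0)$ or $\lambda(0|0)$. Every statement about $R_n(K)$ holds for both choices.

## 3 Main results

Let $J$ be the smallest integer greater than $8\beta+8$, and put $K_0=3J$. Thus $K_0=75$ for $\beta=2$. We have not tried to minimize this constant.

**Theorem 3.1** *Let $L$ exceed a constant depending on $\beta$, and let $n$ be large.*

*(i) For $K\ge1$, $R_n(K)\gtrsim n^{-2/5}$.*

*(ii) For $K\ge2$, $R_n(K)\gtrsim n^{-2\beta/(4\beta+3)}$. This remains true if the functions $p_k,m_k,\sigma_k$ are revealed to the statistician. For $K\ge3$ it remains true if, in addition, there is no censoring.*

*(iii) For $K\ge K_0$, $R_n(K)\gtrsim r_n(K)$. This remains true if there is no censoring.*

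In all the examples used in the proof, $X$ is uniform and $U$ is independent of $X$.

**Theorem 3.2** *Let $n$ be large.*

*(i) For every $K\ge1$, uniformly over $\mathcal P_K$,*

$$E|\hat f-f(0|0)|+E|\hat\lambda-\lambda(0|0)|\lesssim\begin{cases}r_n(K),&2\le\beta<3,\\ (K^2/n)^{2/5}(\log n)^{7/5},&\beta=3,\\ (K^2/n)^{2/5},&\beta>3.\end{cases}$$

*The same bounds hold if each class has its own error density satisfying (A4).*

*(ii) $R_n(1)\lesssim n^{-2/5}$.*

Theorem 3.1(i) is classical. Theorem 3.2(ii) is the rate of Van Keilegom and Veraverbeke (2002), who assume four derivatives of the distribution functions of the observations. We include both so that all values of $K$ are compared under the same assumptions. The two theorems immediately give the following.

**Corollary 3.3** *Let $L$ and $n$ be as in Theorem 3.1. Then $R_n(1)\asymp n^{-2/5}$. If $2\le\beta<3$, then*

$$R_n(K)\asymp r_n(K)\quad\text{uniformly in }K\ge K_0,$$

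$$n^{-2\beta/(4\beta+3)}\lesssim R_n(K)\lesssim(n^{-1}\log n)^{2\beta/(4\beta+3)}\quad\text{for }2\le K<K_0.$$

*For fixed $K\ge K_0$, $R_n(K)\asymp n^{-2/5}$ if and only if $\beta>3$.*

For $\beta=2$ this reads as follows.

| Number of classes | Minimax rate |
|---|---|
| $K=1$ | $n^{-2/5}$ |
| $2\le K<75$ | $n^{-4/11}$, within a factor $(\log n)^{4/11}$ |
| $75\le K\le n^{1/24}$ | $\{n^{-1}K^2\log(1+n^{1/12}/K^2)\}^{4/11}$ |
| $K\ge n^{1/24}$ | $n^{-1/3}$ |

The exact logarithmic factor is left open for $2\le K<K_0$ and for $\beta=3$. For $K=2$ our lower bound uses censoring at a fixed time, and we do not know the rate for two classes without censoring. The estimators require knowledge of $\beta$, $L$ and $K$.

The last result concerns the transfer of tail information. It shows that, when the class parameters are known, three is the smallest number of classes for which an uncensored region fails to identify the tail.

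**Theorem 3.4** *(i) For every $\delta>0$ there are two models with $K=3$, satisfying (A1)-(A4) for some $L$, with the following properties. They have the same $p_k,m_k,\sigma_k$, the same uniform design and the same censoring mechanism. There is no censoring when $|X|\ge1/2$, and $P(\Delta=0|X=x,U=k)\le\delta$ for all $x$ and $k$. The two laws of $(X,Z,\Delta)$ coincide. Nevertheless, for every $x$ near $0$, the two densities $f(\cdot|x)$ differ, and so do the two hazards.*

*(ii) Let $K\le2$, let $p_k,m_k,\sigma_k$ be known, and suppose that $C=\infty$ on a set of covariate values of positive probability. Then the law of $(X,Z,\Delta)$ determines $F(\cdot|x)$ for every $x$.*

## 4 Proofs

We first show that

$$b_n^{-1/2}\ge n^{1/(4\beta+4)}\qquad\text{and}\qquad b_n^\beta\asymp r_n(K)\gtrsim n^{-2\beta/(4\beta+3)}.\tag{4.1}$$

Put $N=b_n^{-1/2}$, $N_*=n^{1/(4\beta+4)}$ and $z=N_*/K^2$. Equation (2.3) says that $V(N)N^{4\beta+3}=N_*^{4\beta+4}$. Since $V(N)\le N$, we get $N\ge N_*$. Therefore

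$$(N/N_*)^{4\beta+3}\le N_*/V(N_*)=z/\log(1+z)\le1+z.$$

It follows that $1+N/K^2\le(1+z)^2$, so that $V(N_*)\le V(N)\le2V(N_*)$. Together with $V(N_*)\ge\log2$, this proves (4.1).

**Proof of Theorem 3.1.** We use Le Cam's bound in the following form (see Tsybakov (2009), Chapter 2). Let $P_*$ and $P_\omega$ belong to $\mathcal P_K$, where $\omega$ is random and $|\vartheta(P_\omega)-\vartheta(P_*)|\ge2\delta$ for all $\omega$. If the laws $P_*^n$ and $E_\omega P_\omega^n$ of the data are within $1/2$ in total variation, then $R_n(K)\ge\delta/4$. Total variation is at most half the square root of the $\chi^2$ divergence. For two fixed models it therefore suffices that the $\chi^2$ divergence of one observation is a small multiple of $1/n$.

Throughout, $X$ is uniform and $\kappa\in(0,1]$ is a small constant on which implied constants do not depend. Let $\zeta$ be smooth and supported in $[-1/2,1/2]$, with $0\le\zeta\le1=\zeta(0)$. Let $f_0$ be the density proportional to $(1+t^2)^{-4}$. Each derivative of $f_0$ is bounded by a multiple of $f_0$, and $f_0((t-m)/\sigma)\asymp f_0(t)$ when $|m|\lesssim1$ and $\sigma\asymp1$. All conditional densities constructed below are of order $f_0(y)$, and $C\ge2$, so (A2) holds for large $L$.

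*One class.* Take $C=\infty$, $f_e=f_0$ and $m=0$, and compare $\sigma=1$ with $\sigma(x)=1+\kappa a_n^2\zeta(x/a_n)$. The $\chi^2$ divergence is $O(\kappa^2a_n^5)=O(\kappa^2/n)$. The values of $f(0|0)$ differ by an amount of order $\kappa a_n^2$, while $S(0|0)=1/2$ in both models. This proves (i).

*Two classes.* Take $C=2$, $b=n^{-2/(4\beta+3)}$ and $A=\lceil\beta\rceil+1$. Let $u_b(t)=0$ for $t\le0$, and for $t>0$ let

$$u_b(t)=b^\beta t^A\sum_{i=-\infty}^{1}(-1)^i\,\zeta\left(\frac{\log_2t-i}{b}\right).$$

For large $n$, the support of $u_b$ lies in $[0,5/2]$ and has measure $O(b)$, and

$$u_b(t/2)=-2^{-A}u_b(t)\qquad(t\le3).\tag{4.2}$$

Also $|u_b^{(j)}(t)|\lesssim b^{\beta-j}t^{A-j}$ for $t>0$ and $j\le\lceil\beta\rceil$, which gives $\|u_b\|_{(\beta)}\lesssim1$. Compare the error density $f_0$ with

$$f_1(t)=f_0(t)+\kappa\{u_b(t)-c_b\,\zeta(t-4)\},$$

where $c_b=O(b^{\beta+1})$ makes the integral one. Both densities satisfy (A4). In both models take

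$$(m_1,\sigma_1)=\big(-1+b\,\zeta(x/\sqrt b),\,1\big),\qquad(m_2,\sigma_2)=(-1,2),\qquad p_2=2^{A+1}p_1.$$

Then (A3) holds. By (4.2), for $y\le2$ the two conditional densities differ by

$$\kappa p_1\big\{u_b\big(y+1-b\,\zeta(x/\sqrt b)\big)-u_b(y+1)\big\}.$$

This difference vanishes for $|x|\ge\sqrt b$. Its integral over $y\le2$ is zero, so the probability of being censored is the same in both models. The $\chi^2$ divergence of one observation is therefore $O(\kappa^2b^{1/2}b^{2\beta+1})=O(\kappa^2/n)$.

Since $u_b(1-b)=0$ and $u_b(1)=b^\beta$, the values of $f(0|0)$ differ by $\kappa p_1b^\beta$. The values of $S(0|0)$ differ by $O(b^{\beta+1})$. Hence the hazards also differ by an amount of order $\kappa b^\beta$, and (ii) follows for $K\ge2$.

*Three classes without censoring.* From now on $C=\infty$. Take $u$, $q$ and $\rho$ from Proposition A.1. As $u$ is not constant, there is a $t_1$ with $u(-t_1)\ne u(0)$. For small $b$, put $h=\sqrt b$ and

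$$f_1(t)=f_0(t)+\kappa b^\beta u(t/b).\tag{4.3}$$

By Proposition A.1, $f_1$ is a density of order $f_0$ and satisfies (A4).

A *triple of slope $\theta$*, where $|\theta|\le4$, consists of three classes in proportions $q$, $(1-q)/2$, $(1-q)/2$, with locations and scales

$$\big(\theta x+bt_1\zeta(x/h),\,1\big),\qquad(\theta x+b,\,\rho),\qquad(\theta x-b,\,\rho).\tag{4.4}$$

These satisfy (A3) because $b=h^2$. By (A.1), replacing $f_0$ with $f_1$ changes the conditional density of a triple by exactly $\kappa b^\beta\Gamma_\theta$, where

$$\Gamma_\theta(x,y)=\Gamma\left(\frac xh,\frac{y-\theta x}b\right),\qquad\Gamma(z,t)=q\{u(t-t_1\zeta(z))-u(t)\}.\tag{4.5}$$

We have

$$\Gamma_\theta(0,0)=\Gamma(0,0)\ne0,\quad\int\Gamma_\theta\,dy=0,\quad\int|\Gamma_\theta|\,dy\lesssim b,\quad|\Gamma_\theta(x,y)|\lesssim f_0(y).\tag{4.6}$$

Take a single triple of slope $0$ and $b=n^{-2/(4\beta+3)}$. By Proposition A.2, the $\chi^2$ divergence between the models with errors $f_1$ and $f_0$ is $O(\kappa^2b^{2\beta+3/2})=O(\kappa^2/n)$. By (4.6), both targets change by an amount of order $\kappa b^\beta$. This completes (ii).

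*Many classes.* We now give the triples random slopes. The slopes must not be revealed by the smooth part $f_0$ of the error density. We achieve this by matching moments, a device familiar from lower bounds for finite mixtures (see Heinrich and Kahn (2018)).

Let $b=b_n$, $N=b^{-1/2}$ and

$$M=\min\{\lfloor K/(3J)\rfloor,\lfloor N^{1/2}\rfloor\},\qquad\alpha=M^{-1/2}N^{-1/4},\qquad z=N/M^2\ge1.$$

Then $\alpha M\le1$. By (4.1) and the choice of $J$,

$$\alpha^{2J}\le N^{-J/2}=o(1/n).\tag{4.7}$$

Moreover,

$$V(N)\lesssim M^2\log(1+z).\tag{4.8}$$

Indeed, either $M\le K\le6JM$, or $V(N)\le N\le4M^2$.

For $\omega\in\mathbb R^M$, take $MJ$ triples of equal weight, with slopes

$$\theta_{ji}(\omega)=3\alpha j+\alpha\cos(\omega_j+2\pi i/J),\qquad1\le j\le M,\quad1\le i\le J.$$

This uses at most $K$ classes, and all slopes lie in $[0,4]$. Let $\bar f_\omega(y|x)$ be the resulting conditional density when the error density is $f_0$, and write $\bar f$ for the case $\omega=0$.

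For $d<J$, the sum $\sum_i\cos^d(\omega_j+2\pi i/J)$ is a trigonometric polynomial in $\omega_j$ of degree less than $J$ and period $2\pi/J$. It is therefore constant. Expand the density of each triple in its slope around $3\alpha j$. After summation over $i$, the terms of order less than $J$ do not depend on $\omega$. The derivative of order $J$ is $O(f_0(y))$, so

$$|\bar f_\omega(y|x)-\bar f(y|x)|\lesssim\alpha^Jf_0(y).\tag{4.9}$$

Let $P_*$ be the model with conditional density $\bar f$. Let $P_\omega$ have slopes $\theta_{ji}(\omega)$ and error density (4.3). Its conditional density is $\bar f_\omega+d_\omega$, where

$$d_\omega=\frac{\kappa b^\beta}{MJ}\sum_{j,i}\Gamma_{\theta_{ji}(\omega)}.$$

By (4.6), (4.7) and (4.9), passing from $P_*$ to $P_\omega$ changes $f(0|0)$ by $\kappa b^\beta\Gamma(0,0)+o(n^{-1/2})$. It changes $S(0|0)$ by $O(b^{\beta+1})+o(n^{-1/2})$. In view of (4.1), both targets change by an amount of order $\kappa r_n(K)$.

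Let $\tilde P_\omega$ have conditional density $\bar f+d_\omega$. By (4.6) this is a density of order $f_0(y)$. By (4.7) and (4.9), $P_\omega^n$ and $\tilde P_\omega^n$ are within $o(1)$ in total variation, uniformly in $\omega$. It remains to compare $E_\omega\tilde P_\omega^n$ with $P_*^n$.

Let the $\omega_j$ be independent and uniform on $[\pi/(3J),2\pi/(3J)]$, and let $\omega'$ be an independent copy of $\omega$. Proposition A.2 gives

$$1+\chi^2(E_\omega\tilde P_\omega^n,P_*^n)=E\left(1+\frac12\iint\frac{d_\omega d_{\omega'}}{\bar f}\right)^n\le E\exp\Big(\mu\sum_{j,j'}D_{jj'}\Big),$$

where

$$D_{jj'}=J^{-2}\sum_{i,i'}\{1+N|\theta_{ji}(\omega)-\theta_{j'i'}(\omega')|\}^{-2}\in[0,1]$$

and $\mu$ is a constant multiple of $\kappa^2nb^{2\beta+3/2}/M^2$. By (2.3) and (4.8), $\mu\le c_2\kappa^2\log(1+z)$ for a constant $c_2$.

For $j\ne j'$, the slopes in $D_{jj'}$ differ by at least $\alpha|j-j'|$. Hence

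$$\mu\sum_{j\ne j'}D_{jj'}\lesssim\mu M(N\alpha)^{-2}\lesssim N^{-1/2}\log(1+N)=o(1).$$

The variables $D_{jj}$ are independent. The angle $\omega_j+2\pi i/J$ stays at distance at least $\pi/(3J)$ from $\pi\mathbb Z$, so its cosine has a bounded density. Therefore $ED_{jj}\lesssim(N\alpha)^{-1}$. By convexity, $Ee^{\mu D_{jj}}\le1+(e^\mu-1)ED_{jj}$. Since $M/(N\alpha)=z^{-3/4}$, we obtain, when $c_2\kappa^2\le1/2$,

$$\log(1+\chi^2)\lesssim o(1)+\{(1+z)^{c_2\kappa^2}-1\}z^{-3/4}\lesssim o(1)+\kappa^2.$$

The last step uses $(1+z)^\gamma-1\le\gamma(1+z)^{1/2}\log(1+z)$ for $0\le\gamma\le1/2$. Choosing $\kappa$ small proves (iii). ∎

**Proof of Theorem 3.2.** By Proposition A.3(ii) and (A2), the risk of (2.6) is at most a constant times the risk of the density estimator plus $O(n^{-2/5})$. It therefore suffices to treat the density.

The estimator and the target lie in $[0,L^2]$. At a cost of $O(1/n)$, we may thus restrict all expectations and probabilities to the events $\mathcal E$ of Proposition A.3 for the two halves. We do so without changing notation.

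(i) Put $g(x,y)=\chi(x,y)f(y|x)$ and $c_{s,l}=\langle\chi\Psi_{s,l},f\rangle$. Let $s_*<2b_n$ be the smallest element of $\mathcal S$. By (A.4) and telescoping,

$$\int\phi(y)g(0,y)\,dy+\sum_{s\in\mathcal S}\sum_lc_{s,l}=\int\phi(t)g(0,s_*t)\,dt=f(0|0)+O(b_n^\beta).\tag{4.10}$$

Here we used that $\|g(0,\cdot)\|_{(\beta)}\lesssim1$, that $\int\phi=1$, and that the higher moments of $\phi$ vanish. Since $g$ has a Lipschitz gradient, Proposition A.3(i) shows that the first term of (2.5) estimates the first term of (4.10) with expected error $O(a_n^2+(na_n)^{-1/2})=O(n^{-2/5})$.

Fix $s\in\mathcal S$ and omit it from the subscripts. Put $\epsilon=(nsh)^{-1/2}$. The choice of $h$ gives

$$B=\epsilon\,V(N)^{1/2}=\{V(N)/n\}^{2/5}s^{(\beta-3)/5}\le s^\beta\le1.\tag{4.11}$$

Both $\|\Psi_l\|_2^2$ and $\|\Psi_l\|_\infty$ are of order $1/(sh)$. By (A.6), $\Psi_l$ and $\Psi_{l'}$ are orthogonal when $|l-l'|\ge2$. Apply Proposition A.3(i) to $T_2$, conditionally on the first half. This gives

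$$E\Big|T_2\Big(\chi\sum_{l\in\hat{\mathcal L}}\Psi_l\Big)-\sum_lc_l\Big|\lesssim\epsilon\,(E|\hat{\mathcal L}|)^{1/2}+E\sum_{l\notin\hat{\mathcal L}}|c_l|.\tag{4.12}$$

We claim that the right side is $O(B)$. Let $\mathcal L$ be the set in Proposition A.4.

If $N\le K^2$, then $\mathcal L\subset\hat{\mathcal L}$ and $|\hat{\mathcal L}|\lesssim N\lesssim V(N)$. The claim follows from (4.11) and (A.5).

If $N>K^2$, then $K\epsilon\lesssim B$, and the threshold is

$$\tau=c_1B/K=c_1\epsilon\{\log(1+N/K^2)\}^{1/2}\le c_1.$$

At $t=\tau/2$, the exponent in Proposition A.3(i) is at least a constant times $c_1^2(1+c_1)^{-1}\log(1+N/K^2)$. For $c_1$ large enough, we thus have

$$P(|T_1(\chi\Psi_l)-c_l|>\tau/2)\le3K^2/N.$$

By (A.5), at most $4K+O(B/\tau)=O(K)$ indices have $|c_l|>\tau/2$. Each of the other $O(N)$ candidates is selected with probability at most $3K^2/N$. Hence $E|\hat{\mathcal L}|\lesssim K^2$, and the first term in (4.12) is $O(B)$.

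An index $l\in\mathcal L\setminus\hat{\mathcal L}$ satisfies $|c_l|\le\tau+|T_1(\chi\Psi_l)-c_l|$. With (A.5), the second term in (4.12) is therefore $O(B+K\tau+K\epsilon)=O(B)$. This proves the claim.

Summing over $s$, we obtain

$$E|\hat f-f(0|0)|\lesssim n^{-2/5}+b_n^\beta+\sum_{s\in\mathcal S}\{V(s^{-1/2})/n\}^{2/5}s^{(\beta-3)/5}.$$

By (2.3), the summand evaluated at $s=b_n$ equals $b_n^\beta$. For $\beta<3$, monotonicity of $V$ and a geometric series bound the sum by $O(b_n^\beta)$, and (4.1) gives the result. For $\beta\ge3$, use $V(s^{-1/2})\le K^2\log(1+s^{-1/2})$ and $\log(1/b_n)\lesssim\log n$. Neither this argument nor Propositions A.3 and A.4 use that the classes share one error density.

(ii) Let $K=1$. For $y\in\{0,1/2\}$ put

$$\gamma_y(x)=m(x)+\sigma(x)\{y-m(0)\}/\sigma(0).$$

Then

$$F(\gamma_y(x)|x)=F(y|0),\qquad f(0|0)=2\{\gamma_{1/2}(x)-\gamma_0(x)\}f(\gamma_0(x)|x).\tag{4.13}$$

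Choose a constant $\delta\le1/2$ such that $|\gamma_y(x)-y|\le1/4$ for $|x|\le\delta$. Let $\hat\gamma_y(x)$ be the smallest minimizer of $|\hat F(t|x)-\hat F(y|0)|$ over $t\in n^{-1}\mathbb Z$ with $|t-y|\le1/4$. By (A2)(ii) and Proposition A.3(ii), $E|\hat\gamma_y(x)-\gamma_y(x)|\lesssim n^{-2/5}$ for $|x|\le\delta$.

Estimate $f(0|0)$ by the point of $[0,L^2]$ nearest to $T_2(w)$, where

$$w(x,y)=\frac{\hat\gamma_{1/2}(x)-\hat\gamma_0(x)}{2\delta a_n}\,1\{|x|\le\delta,\ |y-\hat\gamma_0(x)|\le a_n\}.$$

By (4.13) and the smoothness of $f(\cdot|x)$, $E|\langle w,f\rangle-f(0|0)|\lesssim a_n^2+n^{-2/5}$. Since $\|w\|_2^2\lesssim1/a_n$, Proposition A.3(i) completes the proof. ∎

**Proof of Theorem 3.4.** (i) Take $u,q,\rho,t_0$ from Proposition A.1 and put $t_2=t_0+2$. Use class probabilities $q$, $(1-q)/2$, $(1-q)/2$, with locations and scales

$$(t_2+\zeta(x),1),\qquad(t_2+1,\rho),\qquad(t_2-1,\rho).$$

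Let $C=2$ for $|X|<1/2$ and $C=\infty$ otherwise. The two error densities are $f_0(\cdot+A)$ and $f_0(\cdot+A)+\kappa u$, where $\kappa>0$ is so small that $|\kappa u|\le f_0(\cdot+A)/2$. For $A$ large, every class is censored with probability at most $\delta$ in both models.

By (A.1), the conditional densities differ by

$$\kappa q\{u(y-t_2-\zeta(x))-u(y-t_2)\}.$$

This vanishes when $|x|\ge1/2$ and when $y\le2$, so the data have the same law. It does not vanish identically in $y$ when $\zeta(x)>0$, because $u$ is not periodic. A hazard function determines its distribution, so the hazards differ too.

(ii) It suffices to treat $K=2$. Let $d$ be the difference of two error densities that give the same law of the data, and suppose that $d\ne0$. At some uncensored $x$ we have $p_1d_1+p_2d_2=0$, where $d_k=\sigma_k^{-1}d((\cdot-m_k)/\sigma_k)$. Since $\|d_1\|_1=\|d_2\|_1>0$, it follows that $p_1=p_2$ and $d_1=-d_2$.

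The increasing affine map that carries the first class to the second is therefore not the identity, and it preserves the finite measure $|d_1(y)|\,dy$. But a nontrivial translation preserves no nonzero finite measure, and a nontrivial dilation preserves only those concentrated at its fixed point. This is a contradiction. Hence the error law is determined, and by (2.1) so is $F(\cdot|x)$. ∎

## Appendix

The first proposition provides the cancellation used in the lower bounds. It combines two known ideas: the smoothness of Bernoulli convolutions with ratio $2^{-1/r}$ (Wintner (1935)), and the log-periodic solutions of two-scale difference equations (Daubechies and Lagarias (1991)).

**Proposition A.1** *There are $q,\rho\in(0,1)$, $t_0>0$ and a nonzero function $u$ with $\lceil\beta\rceil$ continuous derivatives, vanishing on $(-\infty,-t_0]$, such that*

$$q\,u(t)+\frac{1-q}{2\rho}\left\{u\left(\frac{t-1}\rho\right)+u\left(\frac{t+1}\rho\right)\right\}=0\qquad(t\in\mathbb R).\tag{A.1}$$

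*Moreover $|u^{(j)}(t)|\lesssim(1+|t|)^{-10}$ for $0\le j\le\lceil\beta\rceil$, and $u=u_1'$ for a function with $|u_1(t)|\lesssim(1+|t|)^{-9}$. In particular $\int u=0$.*

**Proof.** Let $r=\lceil\beta\rceil+12$, $\rho=2^{-1/r}$ and $t_0=1/(1-\rho)$. Let $\Xi=\sum_{i\ge0}\pm\rho^i$, with independent fair signs, so that $|\Xi|\le t_0$. Grouping the indices modulo $r$ shows that $\Xi$ is a sum of $r$ independent uniform variables. Its density therefore has $r-2$ continuous derivatives.

Let $W_0(t)=\cos(\pi\log t/\log\rho)$ for $t>0$ and $W_0(t)=0$ otherwise. Then $W_0(\rho t)=-W_0(t)$. Put $W(t)=EW_0(t-\Xi)$. Since $\Xi$ has the law of $\pm1+\rho\Xi$,

$$W(t)=-\frac12\left\{W\left(\frac{t-1}\rho\right)+W\left(\frac{t+1}\rho\right)\right\}.$$

The function $W$ has $r-2$ bounded continuous derivatives and vanishes for $t\le-t_0$. For $t>2t_0$ we can differentiate $W_0$ under the expectation, which gives $W^{(j)}(t)=O(t^{-j})$.

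Take $u=W^{(10)}$ and $u_1=W^{(9)}$. Differentiating the last display ten times gives (A.1) with $q=\rho^9/(1+\rho^9)$. Finally, $W(t)-W_0(t)\to0$ as $t\to\infty$. Thus $W$ is bounded and not constant, so it is not a polynomial, and $u\ne0$. ∎

**Proposition A.2** *Let $0<b\le1$, $h=\sqrt b$ and $N=b^{-1/2}$, and let $\Gamma_\theta$ be as in (4.5). Let $\bar f$ be the conditional density of any mixture, with constant weights, of triples (4.4) with error density $f_0$. Then for $|\theta|,|\theta'|\le4$,*

$$\left|\iint\frac{\Gamma_\theta\Gamma_{\theta'}}{\bar f}\,dx\,dy\right|\lesssim\frac{b^{3/2}}{(1+N|\theta-\theta'|)^2}.$$

**Proof.** Put $\nu=N(\theta-\theta')$ and substitute $x=hz$, $y=\theta hz+bt$. The integral becomes

$$b^{3/2}\iint G(z,t)\,\Gamma(z,t+\nu z)\,dz\,dt,\qquad G(z,t)=\frac{\Gamma(z,t)}{\bar f(\theta hz+bt\,|\,hz)}.$$

We have $\bar f(y|x)\asymp f_0(y)$ and $|\nabla\bar f|\lesssim f_0(y)$. Hence $|G|+|\partial_zG|\lesssim(1+|t|)^{-2}$, and $G$ vanishes for $|z|\ge1/2$. This settles the case $|\nu|\le1$.

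For $|\nu|>1$, let $\Gamma^1(z,t)=q\{u_1(t-t_1\zeta(z))-u_1(t)\}$. Both $\Gamma^1$ and $\partial_z\Gamma^1$ are $O((1+|t|)^{-9})$, and

$$\nu\,\Gamma(z,t+\nu z)=\frac d{dz}\{\Gamma^1(z,t+\nu z)\}-(\partial_z\Gamma^1)(z,t+\nu z).$$

After integration by parts in $z$, the double integral is bounded by a constant times

$$|\nu|^{-1}\int(1+|t|)^{-2}\int(1+|t+\nu z|)^{-9}\,dz\,dt\lesssim\nu^{-2}.\qquad∎$$

The next result deals with the censoring and the design.

**Proposition A.3** *Assume (A1)-(A4), let $n$ be large, and let $T$ be $T_1$ or $T_2$.*

*(i) There is an event $\mathcal E$, determined by the same half of the sample, with $P(\mathcal E^c)\lesssim1/n$, and a constant $c>0$, such that for every bounded $w$ supported in $Q$ and every $t>0$,*

$$E\big[1_{\mathcal E}\,|T(w)-\langle w,f\rangle|^2\big]\lesssim\|w\|_2^2/n,$$

$$P\big(\mathcal E,\ |T(w)-\langle w,f\rangle|>t\big)\le3\exp\left(-\frac{cnt^2}{\|w\|_2^2+t\|w\|_\infty}\right).$$

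*(ii) For $|x|\le1/2$, $E\sup_{|y|\le1}|\hat F(y|x)-F(y|x)|\lesssim n^{-2/5}$.*

**Proof.** Let $\eta\asymp n^{-3/4}$ be the length of the intervals. Given $X\in I$, the hazard of an observed failure at $y\le1$ is

$$\lambda_I(y)=\frac{E[\lambda(y|X)P(Z\ge y|X)\mid X\in I]}{P(Z\ge y\mid X\in I)}.$$

This is an average of $\lambda(y|x')$ over $x'\in I$. For $x\in I$ we therefore have

$$|\lambda_I(y)-\lambda(y|x)|\le\int_I|\partial_x\lambda(y|x')|\,dx'.$$

By (2.1), (A3) and (A4), $\partial_xf$ is bounded on $Q$ and $\int|\partial_xf(y|x)|\,dy\lesssim1$. Since $S(y|x)\ge1/L$ for $y\le1$, it follows that $\partial_x\lambda$ is bounded on $Q$ and that $\int_{-\infty}^1|\partial_x\lambda|\,dy\lesssim1$.

Define $S_I(y)=\exp(-\int_{-\infty}^y\lambda_I)$, $F_I=1-S_I$ and $f_I=\lambda_IS_I$. The preceding bounds give

$$|F_I(y)-F(y|x)|+|f_I(y)-f(y|x)|\lesssim\eta\qquad(x\in I,\ |y|\le1).\tag{A.2}$$

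Also $\int_{-\infty}^1\lambda_I\lesssim1$, and $\lambda_I\lesssim1$ on $[-1,1]$.

Let $n_I(t)$ count the observations of the half-sample with $X_i\in I$ and $Z_i\ge t$. Let $\mathcal E$ be the event that $n_I(1)\ge n\eta/(8L^2)$ for all $I$. By (A1), (A2) and Chernoff's bound, $P(\mathcal E^c)\lesssim1/n$.

Let $M_I(t)$ be the number of observed failures up to time $t$ with $X_i\in I$, minus $\int_{-\infty}^tn_I\lambda_I$. Use the filtration generated by the interval labels of the observations and their failure and censoring histories. In this filtration the $M_I$ are orthogonal martingales with $d\langle M_I\rangle=n_I\lambda_I\,dt$. Put

$$H_I(t)=\{1-\hat F_I(t-)\}\,\frac{1\{n_I(t)\ge n\eta/(8L^2)\}}{n_I(t)}.$$

The Duhamel identity for the Kaplan-Meier estimator (Fleming and Harrington (1991), Section 3.2) states that on $\mathcal E$, for $y\le1$,

$$\hat F_I(y)-F_I(y)=S_I(y)A_I(y),\qquad A_I(y)=\int_{-\infty}^y\frac{H_I}{S_I}\,dM_I.\tag{A.3}$$

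(i) Put $w_I(y)=\int_Iw(x,y)\,dx$. By (A.2), $\sum_I\int w_If_I$ differs from $\langle w,f\rangle$ by a deterministic term of order $\eta\|w\|_1\lesssim n^{-3/4}\|w\|_2$. By (A.3) and Fubini's theorem, on $\mathcal E$,

$$T(w)-\sum_I\int w_If_I=\sum_I\int_{-\infty}^1\Big\{w_I(t)-\frac1{S_I(t)}\int_t^1w_If_I\Big\}H_I(t)\,dM_I(t).$$

The right side is the terminal value of a martingale. Its jumps are $O(\|w\|_\infty/n)$, and its predictable variation is at most a constant times

$$(n\eta)^{-1}\sum_I\int w_I^2\le\|w\|_2^2/n.$$

This gives the second moment bound.

A martingale started at zero, with jumps at most $a$ in absolute value and predictable variation at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2\sigma^2+2at)\}$ (van de Geer (1995), Lemma 2.1). Applied at $t/2$, this gives the tail bound when $t$ is at least twice the size of the deterministic term. For smaller $t$ the stated bound exceeds one, provided $c$ is small.

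(ii) Write $\hat F(y|x)=\sum_Ie_I\hat F_I(y)$, where the deterministic weights $e_I\ge0$ sum to one and satisfy $\sum_Ie_I^2\lesssim\eta/a_n$. Since $\partial_x^2F$ is bounded on $Q$, (A.2) gives $\sum_Ie_IF_I(y)=F(y|x)+O(a_n^2+\eta)$. By (A.3), on $\mathcal E$ the remaining error equals

$$\sum_Ie_IS_I(1)A_I(y)+\int_y^1\sum_Ie_If_I(t)A_I(y)\,dt.$$

The first sum, and the second for each fixed $t\in[-1,1]$, are martingales in $y$ with variance $O(1/(na_n))$. Doob's maximal inequality gives the result. ∎

The last proposition shows that, at each scale, $K$ classes produce only $O(K)$ significant coefficients.

**Proposition A.4** *Assume (A3) and (A4). Let $s\in\mathcal S$, $g=\chi f$ and $c_l=\iint\Psi_{s,l}\,g$. Then*

$$\sum_{l\in\mathbb Z}c_l=\int s^{-1}\psi(y/s)\,g(0,y)\,dy.\tag{A.4}$$

*There is a set $\mathcal L$ of at most $4K$ integers, all satisfying $|l|\le4L^3N_s$, such that*

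$$\sum_{l\notin\mathcal L}|c_l|\lesssim h_s^2s^{\beta-1}=B_s.\tag{A.5}$$

**Proof.** Write $h=h_s$ and recall that $h^2\le s\le1$. A change of variables gives

$$\mathcal F\Psi_{s,l}(\xi_1,\xi_2)=\mathcal F\psi(s\xi_2)\,v\left(\frac{h\xi_1}{s\xi_2}+l\right).\tag{A.6}$$

These functions sum to $\mathcal F\psi(s\xi_2)$. As $g$ is continuously differentiable with compact support, $(1+|\xi_1|)\mathcal Fg$ is square integrable. Hence $\mathcal Fg$ is integrable on the strip $|\xi_2|\le2/s$. Plancherel's theorem, dominated convergence and Fourier inversion now give (A.4).

Write $g=\sum_kg_k$ according to (2.1). Fix $k$ and put $\pi_k=\|p_k\|_{(2)}$. Then

$$g_k=A\cdot f_e(\Phi),\qquad A=\frac{\chi p_k}{\sigma_k},\qquad\Phi(x,y)=\frac{y-m_k(x)}{\sigma_k(x)}.$$

The level curve of $\Phi$ through the origin has slope

$$\theta_k=m_k'(0)-\sigma_k'(0)m_k(0)/\sigma_k(0),\qquad|\theta_k|\le2L^3.$$

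Let a dot denote the operator $\partial_x+\theta_k\partial_y$. The function $\dot\Phi$ is affine in $y$ and vanishes at the origin. For $|x|\le1$ it satisfies

$$|\dot\Phi(x,y)|\lesssim|x|+|y|,\qquad|\partial_y\dot\Phi(x,y)|\lesssim1.\tag{A.7}$$

*Integration by parts along the level curve.* Put $\nu=\theta_kh/s-l$ and suppose that $|\nu|\ge2$. Define $\Theta$ by

$$\mathcal F\Theta=-\mathcal F\Psi/(\xi_2+\xi_1/\nu)^2.$$

On the support of $\mathcal F\Psi$ we have $|\xi_1|\le|\xi_2|$ and $1/2\le|\xi_2|\le2$, so $|\xi_2+\xi_1/\nu|\ge1/4$. Therefore the Schwartz seminorms of $\Theta$ are bounded uniformly in $\nu$, and all moments of $\Theta(z,\cdot)$ vanish for every $z$. Also $(\partial_1+\nu\partial_2)^2\Theta=\nu^2\Psi$. Since $g_k$ has compact support and a Lipschitz gradient, two integrations by parts give

$$\iint\Psi_{s,l}\,g_k=\frac{h^2}{\nu^2}\iint\Theta(z,t)\,\ddot g_k(hz,slz+st)\,dt\,dz.\tag{A.8}$$

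*Bounding the integral.* With $G=f_e(\Phi)$, we have almost everywhere

$$\ddot g_k=\ddot A\,G+\sigma_k(2\dot A\dot\Phi+A\ddot\Phi)\,\partial_yG+\sigma_k^2A\dot\Phi^2\,\partial_y^2G.$$

The three coefficients, and $A$ itself, are smooth in $y$ and supported in $Q$, and each of their $y$-derivatives is $O(\pi_k)$. Moreover $\|G(x,\cdot)\|_{(\beta)}\lesssim1$. The product rule therefore gives two representations,

$$\ddot g_k=G_0+\partial_yG_1+\dot\Phi^2\,\partial_y^2G_2=G_3+\partial_yG_4+\partial_y^2G_5,\tag{A.9}$$

where the $G_i$ are supported in $Q$ and $\|G_i(x,\cdot)\|_{(\beta)}\lesssim\pi_k$.

If $\varphi$ is a Schwartz function all of whose moments vanish, Taylor's formula gives

$$\left|\int\varphi(t)\,G_i(x,y+st)\,dt\right|\lesssim\pi_ks^\beta\int|t|^\beta|\varphi(t)|\,dt.\tag{A.10}$$

The vanishing of all moments is preserved by differentiation and by multiplication with polynomials. Insert (A.9) into (A.8), move the $y$-derivatives off the $G_i$ at the cost of a factor $1/s$ each, and apply (A.10).

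The second representation bounds the double integral in (A.8) by $O(\pi_ks^{\beta-2})$. For the first representation, (A.7) and $s|l|\lesssim h+s|\nu|$ show that

$$\dot\Phi(hz,slz+st)=e_0(z)+e_1(z)t,\qquad|e_0(z)|\lesssim(h+s|\nu|)|z|,\quad|e_1(z)|\lesssim s,$$

whenever $|hz|\le1$. This gives the bound $O(\pi_k\{s^{\beta-1}+s^{\beta-2}(h+s|\nu|)^2\})$. Combining the two bounds and using $h^2\le s$, we obtain

$$\left|\iint\Psi_{s,l}\,g_k\right|\lesssim\pi_kh^2\big\{s^{\beta-1}\nu^{-2}+s^{\beta-2}\min(\nu^{-2},s^2)\big\}.$$

*Summation.* As $l$ varies, $\nu$ runs through a translate of $\mathbb Z$. Over $|\nu|\ge2$, the sum of $\nu^{-2}$ is $O(1)$ and the sum of $\min(\nu^{-2},s^2)$ is $O(s)$. Class $k$ thus contributes $O(\pi_kh^2s^{\beta-1})$ in total to the coefficients with $|l-\theta_kh/s|\ge2$.

Take $\mathcal L=\bigcup_k\{l:|l-\theta_kh/s|<2\}$. This set has at most $4K$ elements, and they satisfy $|l|\le2L^3N_s+2\le4L^3N_s$ because $h/s\le N_s$. Since $\sum_k\pi_k\le L$, (A.5) follows. ∎
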